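# Lost photons and the cost of calibrating a photocounter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many light pulses are needed to calibrate a phase-insensitive photocounter on inputs of at most $N$ photons, at fixed accuracy and with error bars valid for every counter. The probes are twin beams read by a homodyne tomographer whose efficiency $\eta$ is bounded away from zero, or classical light. Put $V=N(1-\eta)/\eta$ in the first case and $V=N$ in the second. For the standard counter that loses on average $L$ photons out of $N$, with $L$ between a large constant and $N/2$, the logarithm of the optimal number of pulses is of order
$$\ln N+L\ln(1+V/L).$$
Up to polynomial factors in $N$, we find the sharp exponent in both extreme regimes. The cost is $(V/L)^{(3+o(1))L}$ when $1\ll L\ll V$, and $e^{(4+o(1))V}$ when $L\gg V$. One estimator, which does not know $L$, attains these bounds and adapts to non-parametric classes of good counters. The lower bounds allow adaptive designs, and hold for every counter preceded by a loss whose output on $N$ photons is not nearly deterministic.

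*Mathematics Subject Classification:* 62G05, 62G15, 81V80.

*Keywords:* quantum calibration, detector tomography, homodyne tomography, positivity constraint, moment problem, super-resolution.

## 1. Introduction

A photocounter is described by the probabilities $P_i^k$ that it displays $i$ when it receives $k$ photons. Estimating them would be elementary if one could send pulses with a prescribed number of photons. Ordinary sources emit a random number of photons, which is not observed, so calibration is an inverse problem. This paper determines how the difficulty of that problem depends on the quality of the counter.

Two experiments are in use. One sends laser pulses of known intensity [10]. It has been carried out on very large detectors [14], usually with a smoothness penalty to tame the inversion. The other, proposed by D'Ariano, Maccone and Lo Presti [5], sends one half of a twin beam to the counter and the other half to a homodyne tomographer.

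The closest earlier work is that of Kahn [9], who recast the second experiment as a missing data problem. He proved oracle inequalities for weighted distances, and observed that convergence is faster for a good counter, since few entries matter. His bounds require $\eta>1/2$. They involve norms of pattern functions, which blow up with the photon number as soon as $\eta<1$, even for a perfect counter. Error bounds for linear inversion in finite dimension appear in [16], and [12] certifies one figure of merit of a counter, its resolution. We know of no earlier matching upper and lower bounds in terms of the quality of the counter.

We show that a good counter gains exponentially, and that the gain comes from positivity. The relevant quantities are the number $L$ of photons lost by the counter out of $N$, and the variance $V$ with which the experiment knows the photon number. For the standard lossy counter with $L_0\le L\le N/2$, where $L_0$ is a constant, the optimal number $n^*$ of pulses satisfies
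$$\ln n^*\asymp\ln N+L\ln(1+V/L).$$
Here the accuracy is fixed and $\eta$ is bounded away from $0$. Up to $O(\ln N)$, the coefficient of the second term tends to $3$ when $1\ll L\ll V$, and to $4$ when $L\gg V$.

Two consequences concern a fixed efficiency $\eta<1$. This counter can be calibrated with polynomially many pulses if and only if $L$ stays bounded. And when $1\ll L\ll N$, twin beams and classical light have the same exponent to leading order.

The following picture guides the proofs. Given the display of the counter, the number of lost photons is roughly Poisson with mean $L$. We see it through a blur of variance $V$, so its $m$-th moment costs about $(V/L)^m$ pulses. The question is then how many moments pin down a Poisson law among all probability measures on the integers. Lemmas 3.4 and 4.3 place the threshold at $3L$.

Several tools are borrowed. Polynomials with prescribed signs are the classical certificates in super-resolution of positive sources [6, 11]. Lower bounds by moment matching are standard for mixtures [17]. The zeros of our sharp certificate follow a constrained equilibrium measure in the sense of [7, 13]. Its arccosine density, and the Bessel functions behind our lower bound, are familiar from the Plancherel measure [2].

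Section 2 states the problem. Section 3 defines the estimator and bounds its cost. Section 4 gives the lower bounds, and Section 5 combines the two in the main result, Theorem 5.1. The appendix recalls the physics and checks two reductions between experiments.

## 2. The mathematical problem

A *counter* is a family $P=(P_i^k)_{i,k\in\mathbb N}$ in which each row $P^k$ is a probability measure on $\mathbb N$. We use the distance
$$d_N(P,Q)=\max_{k\le N}\sum_i(P_i^k-Q_i^k)_+ .$$
This is the largest total variation distance between the outputs, over input states with at most $N$ photons.

Each pulse contains a hidden number $K$ of photons, and the counter displays $I$ with law $P^K$. We consider two experiments.

* **Twin beams.** We choose $\xi\in[0,1)$, and $\mathbb P[K=k]=(1-\xi)\xi^k$. We also observe $X$, independent of $I$ given $K$. Its density is $\psi_K^2$ convolved with a centred Gaussian of variance $\kappa/2$, where $\psi_k$ is the $k$-th Hermite function and $\kappa=(1-\eta)/\eta$. The efficiency $\eta$ is known.
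* **Classical light.** We choose $\mu\ge0$, and $K$ is Poisson with mean $\mu$. We put $\kappa=1$.

In both cases $V=\kappa N$. The parameter of each pulse may depend on earlier observations and on auxiliary randomness.

A procedure uses $n$ pulses and returns an estimate $\hat P$ with an error bar $\hat e$. It is *honest* if $\mathbb P_Q[d_N(\hat P,Q)\le\hat e]\ge0.9$ for every counter $Q$. It *succeeds at $P$* if $\mathbb P_P[\hat e\le\epsilon]\ge0.9$. The **cost** $n^*(P)$ is the least $n$ for which some honest procedure, possibly tailored to $P$, succeeds at $P$.

We fix $\epsilon\in(0,1/8]$ and $\kappa_0\ge1$, and assume $\kappa\le\kappa_0$. Constants depend only on $\epsilon$, $\kappa_0$ and the fixed parameters of the statement at hand. We always assume that $N$ exceeds such a constant.

For $0<L<N$, put $\ell=L/N$. The *binomial counter* is $B_j^k=\binom kj(1-\ell)^j\ell^{k-j}$. It satisfies
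$$\sum_{y\ge0}B_j^{j+y}s^y=\frac{(1-\ell)^j}{(1-\ell s)^{j+1}},\qquad 0\le s<1/\ell.\tag{1}$$
If $R$ is any counter, then $(RB)_i^k=\sum_jR_i^jB_j^k$ describes a loss followed by the read-out $R$.

**Definition 2.1.** A counter $P$ *loses $L$ photons* if $P=RB$ for some counter $R$, and $\max_iP_i^N\le2/3$. It is *$(\Lambda,a)$-accurate* if $P_i^k\le e^{\Lambda-a|i-k|}$ whenever $\min(i,k)\le2N$.

Losses compose, so a counter that loses $L$ photons also loses any smaller number. The binomial counter loses $L$ photons when $L$ is between a large constant and $N/2$. By (1) with $s=e^3$, it is $(130L,3)$-accurate when $L\le N/130$. Adding Poisson dark counts of mean $D$ increases $\Lambda$ by at most $e^3D$.

Let $\mathcal L_k^{(\alpha)}$ be the Laguerre polynomials, and $\varphi_k(t)=e^{-t/2}\mathcal L_k^{(0)}(t)$. The $\varphi_k$ are orthonormal in $L^2(\mathbb R_+)$ and bounded by $1$, and [15]
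$$\sum_k\varphi_k(t)z^k=\frac1{1-z}\exp\Big(-\frac t2\,\frac{1+z}{1-z}\Big),\qquad|z|<1.\tag{2}$$
The characteristic function of $\psi_k^2$ at $\sqrt{2t}$ is $\varphi_k(t)$. Hence
$$\mathbb E\big[\cos(\sqrt{2t}X)\mid K=k\big]=e^{-\kappa t/2}\varphi_k(t).\tag{3}$$

The appendix checks two facts:

* Classical light can simulate the twin beam experiment with $\eta=1/2$. It is therefore enough to prove upper bounds for twin beams.
* The variable $X$ can be simulated from a variable $J$ with law $\mathrm{Bin}(K,\eta)$. In lower bounds we may therefore reveal $J$ instead of $X$.

## 3. A constrained least squares estimator

### 3.1. The estimator and the aim of this section

We use $\xi=e^{-1/N}$ for every pulse. Define
$$\Phi_Q(i,t)=\mathbb E_Q\big[\mathbf 1_{I=i}\cos(\sqrt{2t}X)\big],\qquad\|\Phi\|^2=\sum_i\int_0^\infty\frac{\Phi(i,t)^2}{(1+t)^2}\,dt,$$
and let $\hat\Phi$ be the empirical version of $\Phi_Q$. Each observation contributes a vector of norm at most $1$, so $\mathbb E_Q\|\hat\Phi-\Phi_Q\|^2\le1/n$. By Markov's inequality, the set
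$$\mathcal C=\big\{Q\text{ a counter}:\ \|\hat\Phi-\Phi_Q\|^2<10/n\big\}$$
contains the true counter with probability at least $0.9$.

We take for $\hat P$ an element of $\mathcal C$, and for $\hat e$ the $d_N$-diameter of $\mathcal C$. For measurability, $\hat P$ may be the first element of $\mathcal C$ in a fixed sequence that is dense for row-wise convergence. If $\mathcal C$ is empty, $\hat P$ is arbitrary and $\hat e=1$. This procedure is honest.

Let $\bar n(P)\ge n^*(P)$ be the sample size from which it succeeds at $P$. By the triangle inequality, $\bar n(P)\le\lceil40/\delta^2\rceil$ as soon as every counter $Q$ satisfies
$$\|\Phi_Q-\Phi_P\|\le\delta\ \Longrightarrow\ d_N(P,Q)\le\epsilon/2.\tag{4}$$
Our aim is to prove (4) with $\delta$ as large as possible.

For the rest of the section, assume $\|\Phi_Q-\Phi_P\|\le\delta$. For a given outcome $i$, write
$$a_k=(1-\xi)\xi^k(Q_i^k-P_i^k),\qquad f=\sum_ka_k\varphi_k.$$
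Then $|f|\le1$, and (3) gives
$$\int_0^\infty e^{-\kappa t}f(t)^2(1+t)^{-2}\,dt\le\delta^2.\tag{5}$$

### 3.2. Linear inversion

We first record what is obtained by the usual frequency cut-off of noisy tomography [1, 3].

**Lemma 3.1.** *Let $\gamma>0$. If $\sum_{i>2N}P_i^k\le\epsilon/4$ for all $k\le N$, then $\ln\bar n(P)\le(4+\gamma)V+C\ln N$.*

*Proof.* Cauchy's estimate in (2), on the circle $|z|=e^{-2\theta}$, gives
$$|\varphi_k(t)|\le(1-e^{-2\theta})^{-1}\exp\big(2k\theta-\tfrac t2\tanh\theta\big).$$
Fix $\theta>0$ with $(4+\gamma)\tanh\theta>4\theta$, and put $t_0=(4+\gamma)N$. Then $\int_{t_0}^\infty|\varphi_k|\le Ce^{-cN}$ for $k\le N$. Splitting $a_k=\int f\varphi_k$ at $t_0$ and using (5), we get
$$|a_k|\le(1+t_0)e^{\kappa t_0/2}\delta+Ce^{-cN}.$$
Moreover $|Q_i^k-P_i^k|\le2eN|a_k|$. Summing over $i\le2N$ proves (4) with $\delta=cN^{-3}e^{-\kappa t_0/2}$. ∎

### 3.3. Using positivity

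To control $d_N(P,Q)$, we only need lower bounds on the entries of $Q$. Call a real polynomial $T$ a *certificate* with parameters $(m,A)$ if
$$T(0)=1,\qquad T(y)\le0\ \text{ for }y\in\mathbb Z\setminus\{0\},\qquad|T(y)|\le A^m\Big(1+\frac{|y|}m\Big)^m\ \text{ for }y\in\mathbb R.$$
In particular $|T(y)|\le A^me^{|y|}$. Entries with a negative photon number are taken to be zero.

**Proposition 3.2.** *Let $T$ be such a certificate, where $m$ is an integer with $2\le m\le V/(4\kappa_0^2)$. Put $\zeta=e^{-(m+1)/N}\in[e^{-3/8},1]$. Then, for all $i$ and all $k\le N$,*
$$P_i^k-Q_i^k\le\sum_{y\ne0}\zeta^yP_i^{k+y}|T(y)|+50N^5(12A)^m\Big(\frac Vm\Big)^{m/2}\delta.\tag{6}$$

**Remark.** The sum in (6) involves $P$ only. Nothing is assumed about the tails of $Q$, which is why honest error bars can adapt to a good counter.

*Proof.* Put $x=m/N\le1/(4\kappa_0)$ and $u_0=\sqrt{m/(2V)}\le1$. For $z=e^{-x+\mathrm iu}$ with $|u|\le u_0$,
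$$\operatorname{Re}\frac{1+z}{1-z}=\frac{\sinh x}{\cosh x-\cos u}\ge\frac x{x^2+u_0^2/2}\ge2\kappa.$$
Also $|1-z|\ge1/N$ and $\kappa\ge1/N$. We integrate (2) against $f$, and use (5) with the Cauchy–Schwarz inequality:
$$\Big|\sum_ja_jz^j\Big|\le N\int_0^\infty|f(t)|e^{-\kappa t}dt\le N\delta\Big(\int_0^\infty(1+t)^2e^{-t/N}dt\Big)^{1/2}\le3N^{5/2}\delta.\tag{7}$$

We now make $T$ band-limited without changing its signs. Let
$$F(y)=T(y)\Big(\frac{\sin s}s\Big)^{2m},\qquad s=\frac{u_0y}{2m}.$$
This function has exponential type $u_0$, and $|F(y)|\le(3A/u_0)^m\min(1,|s|^{-m})$. By the Paley–Wiener theorem, $F(y)=\int_{-u_0}^{u_0}\hat F(u)e^{\mathrm iuy}du$, with
$$\int|\hat F|\le\frac{u_0}\pi\int|F|\le3m(3A/u_0)^m.$$
Since $\zeta=\xi e^{-x}$, inequality (7) yields
$$\Big|\sum_y\zeta^y(Q_i^{k+y}-P_i^{k+y})F(y)\Big|\le\frac{\zeta^{-k}}{1-\xi}\cdot3N^{5/2}\delta\cdot3m\Big(\frac{3A}{u_0}\Big)^m.$$
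This is at most the last term of (6), because $\zeta^{-k}\le e^{m+1}$, $1-\xi\ge1/(2N)$ and $3e\sqrt2\le12$.

Finally, $Q\ge0$ implies $\sum_y\zeta^yQ_i^{k+y}F(y)\le Q_i^k$. As $F(0)=1$ and $|F|\le|T|$, we obtain (6). ∎

### 3.4. Accurate counters

A simple certificate already gives the right order.

**Theorem 3.3.** *If $P$ is $(\Lambda,3)$-accurate with $1\le\Lambda\le N$, then*
$$\ln\bar n(P)\le C\big(\ln N+\Lambda\ln(1+V/\Lambda)\big).$$

**Remark.** For bounded $\Lambda$ the cost is polynomial in $N$. This holds with classical light, and with any fixed efficiency $\eta>0$, including $\eta\le1/2$.

*Proof.* Let $r$ be the smallest odd integer above $C_1\Lambda$, where $C_1$ is a large constant, and put $m=2r$.

If $m>V/(4\kappa_0^2)$, then $V\le C\Lambda\ln(1+V/\Lambda)$. Lemma 3.1 applies, since $\sum_{i>2N}P_i^k\le e^{-2N}$ for $k\le N$, and it gives the result.

Otherwise, take $T(y)=\prod_{j=1}^r(1-y^2/j^2)$. We have $|T(y)|\le(r+|y|)^{2r}/r!^2$, so $T$ is a certificate with $A=2e$. It vanishes at the integers $0<|y|\le r$, and $|T(y)|\le y^{2r}/r!^2\le e^{2|y|}$ beyond them.

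Fix $k\le N$. For $|i-k|\le r/6$, the sum in (6) is at most
$$2e^{\Lambda+r/2}\sum_{y>r}e^{-5y/8}\le3e^{\Lambda-r/8}.$$
The other outcomes have total $P^k$-mass at most $3e^{\Lambda-r/2}$. Hence
$$d_N(P,Q)\le3e^{\Lambda-r/2}+3re^{\Lambda-r/8}+50N^6(24e)^m(V/m)^{m/2}\delta.$$
For large $C_1$ the first two terms add up to at most $\epsilon/4$. Thus $\ln\bar n(P)\le C\ln N+m\ln(CV/m)$, and we conclude using $V/m\ge4$. ∎

### 3.5. The sharp bound when losses dominate

We now fit the certificate to the Poisson tail, whose rate function is $\mathcal E(s)=s\ln s-s+1$.

**Lemma 3.4.** *Let $M\in(3,4]$. There are $A,c>0$ with the following property. For every $S>1$ and every sufficiently large integer $\lambda$, there is a certificate $T$ with parameters $(m,A)$, where $|m-M\lambda|\le2$, that vanishes at $-1,\dots,-\lambda$ and satisfies*
$$|T(y)|\le\exp\big(\lambda\,\mathcal E(1+y/\lambda)-c\lambda\big)\qquad\text{for all integers }1\le y\le(S-1)\lambda.\tag{8}$$

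*Proof.* Let $W=M+2\cos\Theta$, with $\Theta$ uniform on $[0,\pi]$, and put $\varrho(t)=\mathbb P[0\le t\le W]$. This density equals $1$ on $[0,M-2]$ and has mass $2$ on $[M-2,M+2]$. Its potential
$$U(s)=\int\ln|s-t|\,\varrho(t)\,dt=\mathbb E\int_0^W\ln|s-t|\,dt$$
has derivative $\ln s-g(s)$ for $s>0$, where $g(s)=\mathbb E\ln|s-W|$. By Jensen's formula, $g$ vanishes on $[M-2,M+2]$, and equals $\operatorname{arccosh}(|s-M|/2)>0$ elsewhere. Since $\mathcal E'(s)=\ln s$, we get
$$U(s)-U(1)\le\mathcal E(s)-2c\quad\text{for }s\ge M-2,\qquad\text{where }2c=\int_1^{M-2}g.\tag{9}$$
The constant $c$ is positive precisely because $M>3$.

Next we discretize $\varrho$. Choose $y_-\in\{-1,0\}$ and $y_+\in\lfloor(M-2)\lambda\rfloor+\{0,1\}$ so that $\lambda-y_-$ and $y_+-\lambda$ are odd. Let $\Pi$ be the monic polynomial with

* a simple zero at each integer of $[y_-,y_+]$ other than $\lambda$;
* a double zero at each $\lambda t_j$, for $1\le j\le\lambda$, where $t_j\le M+2$ is defined by $\int_{M-2}^{t_j}\varrho=2j/\lambda$.

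Its degree is $m=y_+-y_-+2\lambda$. By the choice of parities, $\Pi(\lambda)<0$ and $\Pi\ge0$ at all other integers. So $T(y)=\Pi(\lambda+y)/\Pi(\lambda)$ has the required signs and zeros.

Let $U_\lambda(s)=\lambda^{-1}\sum_z\ln|s-z/\lambda|$, the sum being over the zeros of $\Pi$ with multiplicity. Then
$$\lambda^{-1}\ln|T(y)|=U_\lambda(1+y/\lambda)-U_\lambda(1).$$
The measures $\lambda^{-1}\sum_z\delta_{z/\lambda}$ converge weakly to $\varrho(t)\,dt$. We claim that
$$\limsup_{\lambda\to\infty}\ \sup_{1\le s\le S}\big(U_\lambda(s)-U(s)\big)\le0,\qquad U_\lambda(1)\to U(1).$$
For the first claim, bound $\ln|s-t|$ by $\ln\max(|s-t|,b)$. For fixed $b>0$ the resulting integrals converge uniformly in $s$, and their limit exceeds $U$ by at most $2b$, as $\varrho\le1$. For the second, the rescaled double zeros stay away from $1$, and the contribution of the simple zeros converges by Stirling's formula.

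If $y\ge1$ is an integer with $T(y)\ne0$, then $1+y/\lambda\ge M-2$. So (8) follows from (9).

Lastly, all zeros of $\Pi$ are within $5\lambda$ of $\lambda$. Thus $|T(y)|\le(5+|y|/\lambda)^me^{-\lambda U_\lambda(1)}$ for real $y$. Since $\lambda\le m\le5\lambda$, this gives the growth condition with $A$ depending only on $M$. ∎

**Theorem 3.5.** *For every $\gamma\in(0,1]$ there is $H$ with the following property. Let $H\le L\le V/H$, and let $R$ be an $(L/H,H)$-accurate counter. Then every counter $P$ such that $P\le2RB$ entrywise satisfies*
$$\ln\bar n(P)\le(3+\gamma)L\ln(V/L)+13\ln N.$$

**Remark.** The read-out may be the identity. It may also add dark counts, or make arbitrary errors of bounded size, provided these are small enough compared with $L$.

*Proof.* All $o(\cdot)$ refer to $H\to\infty$, uniformly in the other variables. Note that $\ell=\kappa L/V=o(1)$.

Put $a=\gamma/10$, $M=3+a$ and $\lambda=\lceil(1+a)L\rceil$. Take the certificate of Lemma 3.4, with a constant $S\ge e^2$ chosen below. Then $L\le m\le(3+\gamma/2)L$, and Proposition 3.2 applies.

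Fix $k\le N$. Call $i$ *typical* if $|k-i-\ell k|\le L^{2/3}+L/H$. There are at most $L$ typical outcomes, all smaller than $2N$. By Chebyshev's inequality for $B^k$ and the accuracy of $R$, the others have total $P^k$-mass $o(1)$.

Let $i$ be typical and $1\le s\le S$, and put $b=(1-\ell)/(1-\ell s)$. By (1) and the accuracy of $R$,
$$\sum_{k'}P_i^{k'}s^{k'-i}\le\frac{2b^i}{1-\ell s}\sum_jR_i^j(sb)^{j-i}\le9e^{L/H}b^i\le e^{\ell k(s-1)+o(L)}.$$
Since $k-i=\ell k+o(L)$ and $\ell k\le\lambda$, it follows that
$$P_i^{k+y}\le\exp\big(\lambda(s-1-\ln s)-y\ln s+o(L)\big).\tag{10}$$

We split the sum in (6) into three ranges, recalling that $T$ vanishes on $\{-\lambda,\dots,-1\}$.

* For $1\le y\le(S-1)\lambda$, take $s=1+y/\lambda$. The exponent in (10) is $-\lambda\mathcal E(s)+o(L)$. By (8), this range contributes at most $e^{-c\lambda+o(L)}$.
* For $y>(S-1)\lambda$, take $s=e^2$. Each term is at most $A^me^{5\lambda-y}$. We fix $S$ so large that this range contributes at most $e^{-\lambda}$.
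* For $y<-\lambda$, the read-out receives at most $k+y$ photons. To display $i$, it must err by at least $|y|-L-o(L)\ge a|y|/3$. Each term is thus at most $2e^{L/H-Ha|y|/3}A^me^{2|y|}$. For large $H$ this range contributes at most $e^{-\lambda}$.

Summing over typical outcomes gives
$$d_N(P,Q)\le o(1)+50N^6(12A)^m(V/m)^{m/2}\delta.$$
Hence $\ln\bar n(P)\le m\ln(144A^2V/m)+13\ln N$. As $V/L\ge H$, the theorem follows for large $H$. ∎

## 4. Lower bounds

The next theorem makes no assumption on the read-out beyond Definition 2.1.

**Theorem 4.1.** *Every counter satisfies $n^*(P)\ge\sqrt N/2$. Moreover, for every $\gamma\in(0,1]$ there is $H$ such that every counter $P$ that loses $L$ photons satisfies:*

*(a) if $H\le L\le V/H$, then $\ln n^*(P)\ge(3-\gamma)L\ln(V/L)$;*

*(b) if $V\ge H$ and $L\ge HV$, then $\ln n^*(P)\ge(4-\gamma)V$.*

**Remarks.**

* Since $L<N$, case (b) concerns twin beams only.
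* The proof reveals $J$. The bounds therefore remain true if the tomographer is replaced by a trusted photon counter of efficiency $\eta$.

The proof takes up the rest of the section. As before, $o(\cdot)$ refers to $H\to\infty$.

### 4.1. Reduction to one perturbation

Suppose $d_N(P,Q)>2\epsilon$, and consider an honest procedure that succeeds at $P$. The event $\{d_N(\hat P,P)\le\hat e\le\epsilon\}$ has probability at least $0.8$ under $P$ and at most $0.1$ under $Q$. The two laws of the data are thus at total variation distance at least $0.7$.

Take first a $Q$ that differs from $P$ only in row $N$. A pulse contains exactly $N$ photons with probability at most $N^{-1/2}$. Coupling the two experiments gives $n\ge0.7\sqrt N$, which is the first claim.

For the other claims, put
$$\lambda=\lfloor L-6\sqrt L\rfloor,\qquad k_0=N-\lambda,\qquad\theta=\frac{15}{\sqrt\lambda},\qquad\rho_y=e^{-\theta|y-\lambda|}\frac{\pi_y}{\pi_\lambda}\quad(y\ge0),$$
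where $\pi$ is the Poisson law with mean $\lambda$. Let $p(k,j)$ be the law of $(K,J)$ for one pulse, with $J=0$ for classical light. Define the seminorm
$$\|h\|_p^2=\sum_j\frac{\big(\sum_yh_y\,p(k_0+y,j)\big)^2}{\sum_y\rho_y\,p(k_0+y,j)},$$
with the convention $0/0=0$.

**Lemma 4.2.** *Let $L$ be large and let $P$ lose $L$ photons. If a real sequence $h$ satisfies $|h_y|\le\rho_y$ for all $y$, and $|h_\lambda|\ge0.9$, then*
$$n^*(P)\ge\frac1{2\sup_p\|h\|_p^2},$$
*where the supremum is over the available pulses.*

*Proof.* Let $\mathcal J=\{j\ge0:|N-j-L|\le6\sqrt L\}$, so that $B^N(\mathcal J)\ge35/36$. For $j\in\mathcal J$ we have $b=k_0-j\in[0,12\sqrt L+1]$, and
$$\frac{B_j^{k_0+y+1}}{B_j^{k_0+y}}=\frac{\ell(k_0+y+1)}{y+1+b}.$$
For $y\ge\lambda$ this ratio is at least $e^{-\theta}\lambda/(y+1)$. For $y<\lambda$ it is at most $e^\theta\lambda/(y+1)$. In each case the bound equals $\rho_{y+1}/\rho_y$. Starting from $y=\lambda$, we get $B_j^{k_0+y}\ge\rho_yB_j^N$ for all $y\ge0$. Therefore
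$$P_i^{k_0+y}\ge\rho_y\nu_i,\qquad\text{where }\nu_i=\sum_{j\in\mathcal J}R_i^jB_j^N.\tag{11}$$

As no atom of $P^N$ exceeds $2/3$, there is a set $E$ with $P^N(E)\in[1/3,2/3]$. Both $\nu(E)$ and $\nu(E^c)$ are then at least $1/3-1/36>0.3$. Define
$$c_i=0.3\,\nu_i\Big(\frac{\mathbf 1_E(i)}{\nu(E)}-\frac{\mathbf 1_{E^c}(i)}{\nu(E^c)}\Big),\qquad Q_i^{k_0+y}=P_i^{k_0+y}+c_ih_y,$$
and leave the rows below $k_0$ unchanged. We have $|c_i|\le\nu_i$ and $\sum_ic_i=0$. By (11), $Q$ is a counter with $Q\le2P$, and $d_N(P,Q)\ge0.27>2\epsilon$.

Again by (11), the $\chi^2$-divergence of the law of $(I,J)$ under $Q$ from that under $P$ is at most $\|h\|_p^2\sum_ic_i^2/\nu_i\le\|h\|_p^2$. By the chain rule, the Kullback–Leibler divergence for $n$ adaptively chosen pulses is at most $n\sup_p\|h\|_p^2$. By Pinsker's inequality it must be at least $2(0.7)^2$. ∎

### 4.2. A perturbation hidden from almost $3L$ moments

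**Lemma 4.3.** *Put $r=\lceil\lambda^{3/4}\rceil$ and $m=3\lambda-r$. For large $\lambda$ there is a real sequence $h$ with $|h_y|\le\rho_y$, $|h_\lambda|\ge0.9$, and*
$$\sum_yh_y\binom ys=0\qquad\text{for }0\le s<m.$$

*Proof.* The function
$$G(t)=e^{2\mathrm i\lambda(\sin t-t)}\cos^{2r}(t/2)$$
is entire and $2\pi$-periodic. Let $Z=\max_\pm\int_{-\pi}^\pi|G(t\pm\mathrm i\theta)|\,dt$, and set
$$h_y=(-1)^y\frac{\pi_y}{\pi_\lambda}\cdot\frac1Z\int_{-\pi}^\pi e^{\mathrm i(y-\lambda)t}G(t)\,dt.$$
This is real, since $G(-t)=\overline{G(t)}$ for real $t$. Shifting the contour by $\pm\mathrm i\theta$, according to the sign of $y-\lambda$, gives $|h_y|\le\rho_y$.

For the moments we use
$$\sum_y\pi_y\binom ys(-e^{\mathrm it})^y=e^{-\lambda}\frac{(-\lambda e^{\mathrm it})^s}{s!}\,e^{-\lambda e^{\mathrm it}}.$$
Since $2\mathrm i\sin t=e^{\mathrm it}-e^{-\mathrm it}$, the sum $\sum_yh_y\binom ys$ is a multiple of
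$$\int_{-\pi}^\pi e^{\mathrm i(s-3\lambda)t}\,e^{-\lambda e^{-\mathrm it}}\cos^{2r}(t/2)\,dt.$$
The integrand contains only frequencies at most $s-3\lambda+r$. So the integral vanishes for $s<m$.

It remains to evaluate $h_\lambda$. For real $t$,
$$\begin{aligned}|G(t\pm\mathrm i\theta)|&=e^{\pm2\lambda(\theta-\cos t\sinh\theta)}\Big(\frac{\cos t+\cosh\theta}2\Big)^r\\&\le\exp\Big(2\lambda\theta^3+r\theta^2-\big(\tfrac r2-2\lambda\theta\big)(1-\cos t)\Big).\end{aligned}$$
The quantities $\lambda\theta^3$, $r\theta^2$ and $\lambda\theta/r$ tend to $0$. Hence $Z\le(1+o(1))\sqrt{4\pi/r}$.

On the other hand $\lambda r^{-3/2}\to0$, so $G(v/\sqrt r)\to e^{-v^2/4}$. Moreover $|G(v/\sqrt r)|\le e^{-v^2/4}$ for $|v|\le\pi\sqrt r$. By dominated convergence, $\int_{-\pi}^\pi G\sim\sqrt{4\pi/r}$. Thus $|h_\lambda|\to1$. ∎

### 4.3. When the counter is better than the probe

We prove Theorem 4.1(a), with $h$ given by Lemma 4.3. Write $k=k_0\ge N/2$ and $q=\sqrt{2eL/V}\le1/4$. Since $|h_y|\le\pi_y/\pi_\lambda$ and $e^{-\lambda}\le\pi_\lambda\le1$, we have
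$$\sum_yh_yz^y=\sum_{s\ge m}d_s(1-z)^s,\qquad|d_s|\le e^\lambda\frac{\lambda^s}{s!},\qquad\rho_y\ge e^{-2\lambda-y}\frac{\lambda^y}{y!}.\tag{12}$$
All the expansions below converge absolutely.

**Classical light.** Let $p$ be the Poisson law with mean $\mu$. Then
$$\sum_y(-1)^y\binom syp(k+y)=p(k)\,\mathcal L_s^{(k)}(\mu)\Big/\binom{k+s}s.$$
The quantity $p(k)\,\mathcal L_s^{(k)}(\mu)^2/\binom{k+s}s$ is at most $1$, being the squared modulus of a matrix entry of the unitary displacement operator [4]. So the last display is bounded in absolute value by $\sqrt{p(k)\,s!/k^s}$.

We bound the denominator of $\|h\|_p^2$ from below by $\rho_0p(k)$. With (12) and $\lambda^s/s!\le e^\lambda$, this gives
$$\|h\|_p\le e^{2\lambda}\sum_{s\ge m}\frac{\lambda^s}{\sqrt{s!\,k^s}}\le e^{3\lambda}\sum_{s\ge m}(\lambda/k)^{s/2}\le2e^{3\lambda}q^m.$$

**Twin beams.** Let $\beta_k$ be the law $\mathrm{Bin}(k,\eta)$. Its generating function in $w$ is $u^k$, where $u=1-\eta+\eta w$. Let $\sigma_b$ be the signed measure with generating function $u^k(1-u)^b$. We have the Krawtchouk identity
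$$\sum_j\frac{\sigma_b(j)^2}{\beta_{k+b}(j)}=\kappa^{-b}\Big/\binom{k+b}b\le\frac{b!}{(\kappa k)^b}.\tag{13}$$
To check it, take $k+b$ independent Bernoulli variables $\varepsilon_l$ with mean $\eta$. The variables $\chi_l=(\eta-\varepsilon_l)/(1-\eta)$ are centred, have variance $1/\kappa$, and satisfy $\mathbb E[\chi_lw^{\varepsilon_l}]=1-u$. So $\sigma_b/\beta_{k+b}$, evaluated at $\sum_l\varepsilon_l$, is the average of the products of $b$ distinct $\chi_l$. These products are orthogonal, which gives (13).

Writing $1-\xi u=(1-\xi)+\xi(1-u)$ in (12), we find
$$\sum_yh_y\,p(k+y,\cdot)=\sum_{a+b\ge m}d_{a+b}\binom{a+b}b(1-\xi)^{a+1}\xi^{k+b}\sigma_b.$$
We apply the triangle inequality. For the term $(a,b)$, we bound the denominator from below by $\rho_b(1-\xi)\xi^{k+b}\beta_{k+b}(j)$. By (12) and (13),
$$\|h\|_p\le e^{2\lambda}\sum_{a+b\ge m}\xi^{k/2}\frac{(\lambda(1-\xi))^a}{a!}\Big(\frac{e\lambda}{\kappa k}\Big)^{b/2}.$$
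Now $\xi^{k/2}\le e^{-k(1-\xi)/2}$, so $\xi^{k/2}(1-\xi)^a/a!\le(2/k)^a$. Also $2\lambda/k\le4\kappa_0L/V\le q$ for large $H$. Uniformly in $\xi$, we obtain
$$\|h\|_p\le e^{2\lambda}\sum_{s\ge m}(s+1)q^s\le2e^{2\lambda}(2q)^m.$$

In both experiments, Lemma 4.2 now gives $\ln n^*(P)\ge m\ln(V/L)-CL$. Since $m=(3-o(1))L$ and $V/L\ge H$, part (a) follows. ∎

### 4.4. When the probe is better than the counter

We prove Theorem 4.1(b), by hiding a dependence on the parity of the photon number.

Put $\lambda'=\lceil\sqrt{LV}\rceil$, so that $V=o(\lambda')$ and $\lambda'=o(\lambda)$. Let $\pi'$ be the Poisson law with mean $\lambda'$, and let $k'=N-\lambda'$. Define
$$h_{\lambda-\lambda'+y}=0.9\,(-1)^y\,\pi'_y/\pi'_{\lambda'}\qquad(y\ge0),$$
and $h=0$ elsewhere.

We check that $|h|\le\rho$. Where it is not zero, the ratio $|h|/(0.9\rho)$ is a product over consecutive $j\ge0$ of factors
$$e^\theta\,\frac{1\pm j/\lambda}{1\pm j/\lambda'},$$
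the sign depending on the side of $\lambda$. Each factor is at most $e^\theta$, and is at most $1$ when $j\ge3\theta\lambda'$. The product is thus at most $e^{\theta(3\theta\lambda'+1)}=1+o(1)$.

Replacing $\rho$ by $|h|$ in the denominator, and using $|h|\le1$, we get
$$\|h\|_p^2\le\xi^{k'}\,\mathbb E\Big[\mathbb E\big[(-1)^Y\mid J\big]^2\Big].$$
Here $Y$ is Poisson with mean $\xi\lambda'$, and $J$ has law $\mathrm{Bin}(k'+Y,\eta)$ given $Y$. If $\xi\le1/2$, then $\xi^{k'}\le e^{-4V}$, since $N\ge HV$. So assume $\xi>1/2$.

Let $Y'$ be the number of photons lost among the first $k'$. Let $Y_1$ and $Y_2$ be the numbers of surviving and lost photons among the other $Y$. These three variables are independent. We have $\mathbb EY'\le V$, and $Y_1$ is Poisson with mean $v=\eta\xi\lambda'$, where $V=o(v)$. Observing $J$ amounts to observing $D=Y_1-Y'$, and
$$\big|\mathbb E[(-1)^Y\mid J]\big|\le\big|\mathbb E[(-1)^{Y'}\mid D]\big|.$$
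By Chernoff's bounds, $|D-v|\le\gamma v/10$ except with probability at most $e^{-4V}$.

Fix such a value of $D$. The conditional generating function of $Y'$ is proportional to
$$\sum_b\binom{k'}b\frac{(\kappa vz)^b}{(D+b)!},\qquad\text{hence to}\qquad\mathcal L_{k'}^{(D)}(-\kappa vz).$$
The zeros of $\mathcal L_{k'}^{(D)}$ are real and exceed $j_D^2/(4k'+2D+2)$, where $j_D>D$ is the first positive zero of the Bessel function of order $D$ [15, Theorem 6.31.3]. The generating function therefore equals $\prod_l(1+w_lz)/(1+w_l)$, with
$$0<w_l\le\frac{8Vv}{D^2}\le1,\qquad\sum_lw_l=\frac{\kappa k'v}{D+1}.$$
The last identity comes from the ratio of the first two coefficients. As $(1-w)/(1+w)\le e^{-2w}$ on $[0,1]$, and $\kappa k'=(1-o(1))V$, we get
$$\mathbb E[(-1)^{Y'}\mid D]^2\le\exp\Big(-\frac{4\kappa k'v}{D+1}\Big)\le e^{-(4-\gamma/2)V}.$$
Hence $\sup_p\|h\|_p^2\le2e^{-(4-\gamma/2)V}$. Lemma 4.2 and $V\ge H$ give part (b). ∎

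## 5. Application: the cost of calibration

We can now state the main result. Its upper bounds are all attained by the procedure of Section 3.1, which depends on $N$ and $\eta$ but not on the counter.

**Theorem 5.1.** *Consider classical light, or twin beams with $(1-\eta)/\eta\le\kappa_0$. There are constants $L_0,c,C>0$ such that the binomial counter with $L_0\le L\le N/2$ satisfies*
$$c\big(\ln N+L\ln(1+V/L)\big)\le\ln n^*(B)\le C\big(\ln N+L\ln(1+V/L)\big).\tag{14}$$
*Moreover, for every $\gamma\in(0,1]$ there are $H$ and $C'$ such that*
$$\big|\ln n^*(B)-3L\ln(V/L)\big|\le\gamma L\ln(V/L)+13\ln N\qquad\text{if }H\le L\le V/H,\tag{15}$$
$$\big|\ln n^*(B)-4V\big|\le\gamma V+C'\ln N\qquad\text{if }L\ge HV.\tag{16}$$
*These statements extend to any counter $P=RB$ that loses $L\ge L_0$ photons, under the following conditions:*

* *for (14), $P$ is $(AL,3)$-accurate, with $A\ge1$ fixed and $AL\le N$, and then $C$ depends on $A$;*
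* *for (15), $R$ is $(L/H,H)$-accurate;*
* *for (16), $\sum_{i>2N}P_i^k\le\epsilon/4$ for all $k\le N$.*

**Remarks.**

* Take classical light or a fixed $\eta<1$. By (14) and Theorem 3.3, a sequence of binomial counters with $L\le N/2$ has polynomial cost if and only if $L$ is bounded.
* In the same setting, fix the efficiency $1-\ell$ of the counter. The lower and upper limits of $N^{-1}\ln n^*(B)$ as $N\to\infty$ are both equivalent to $3\ell\ln(1/\ell)$ as $\ell\to0$. At this order, entanglement brings nothing.
* For a fixed lossy counter, on the contrary, twin beams with $\eta$ close enough to $1$ are exponentially cheaper than classical light, by (14).
* The lower bounds are not an artefact of asking for error bars. The alternative in Lemma 4.2 satisfies $Q\le2P$, and Theorem 3.5 covers all counters below $2B$. So (15) also describes the minimax number of pulses for plain estimation over the class $\{Q:Q\le2B\}$.
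* We do not determine the sharp constant when $L$ and $V$ are comparable. We have not optimized the power of $N$, nor followed the dependence on $\epsilon$.

*Proof.* The upper bound in (14) follows from Theorem 3.3. For a binomial counter with $L>N/130$ we use Lemma 3.1 instead, since then $V\le CL$.

For the lower bound, take $H\ge2$ from Theorem 4.1 with $\gamma=1$, and $L_0\ge H$. We always have $n^*\ge\sqrt N/2$. There are three cases.

* If $L\le V/H$, we apply part (a).
* If $L>V/H$ and $V\ge H^2$, the counter also loses $V/H$ photons. Part (a) then gives $\ln n^*\ge cV\ge cL\ln(1+V/L)$.
* If $V<H^2$, the term $L\ln(1+V/L)$ is bounded, and is absorbed by $\ln N$.

Inequality (15) combines Theorems 3.5 and 4.1(a). Inequality (16) combines Lemma 3.1 and Theorem 4.1(b), the case $V<H$ being absorbed by $C'\ln N$. ∎

## Appendix A. Background on the two experiments

### A.1. Physical origin

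A detector without a phase reference is a measurement whose elements are diagonal in the photon number basis, namely $\sum_kP_i^k|k\rangle\langle k|$. A laser pulse has a Poisson number of photons, and classical light is a mixture of such pulses.

A twin beam is the state $\sum_k\sqrt{(1-\xi)\xi^k}\,|k\rangle\otimes|k\rangle$, so both beams carry the same number of photons. A homodyne tomographer of efficiency $\eta$ returns $\sqrt\eta$ times a quadrature, plus a Gaussian noise of variance $(1-\eta)/2$. Dividing by $\sqrt\eta$ gives our variable $X$. See [5, 9] for details.

### A.2. The two reductions

*Classical light simulates $\eta=1/2$.* Draw the intensity $\mu$ from the exponential law with mean $\xi/(1-\xi)$. Then $K$ is geometric with parameter $\xi$. Given $K=k$, the variable $\mu/\xi$ has density $s^ke^{-s}/k!$. Put $X=\sqrt{2\mu/\xi}\cos\Theta$, with $\Theta$ uniform on $[0,\pi]$. Then $X$ is symmetric. The Bessel integral for Laguerre polynomials [15, (5.4.1)] gives
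$$\mathbb E\big[\cos(\sqrt{2t}X)\mid K=k\big]=\int_0^\infty J_0(2\sqrt{st})\,\frac{s^ke^{-s}}{k!}\,ds=e^{-t/2}\varphi_k(t).$$
This is (3) with $\kappa=1$.

*The variable $J$ simulates $X$.* Given $J$, draw a variable with density $\psi_J^2$ and divide it by $\sqrt\eta$. The multiplication formula
$$\sum_j\binom kj\eta^j(1-\eta)^{k-j}\mathcal L_j^{(0)}(t/\eta)=\mathcal L_k^{(0)}(t)$$
shows that, given $K=k$, its characteristic function at $\sqrt{2t}$ is $e^{-t/(2\eta)}\mathcal L_k^{(0)}(t)$. This is again (3).
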